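# Almost-Sure Completeness of Abstraction-Based Safety Verification for Rough Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite abstraction learned from data can prove that an unknown deterministic system is safe forever. It can also fail to do so at every resolution and with any amount of data. Existing completeness results exclude this failure by assuming that safety survives persistent disturbances. We remove that assumption for dynamics drawn from a rough Gaussian process (GP) prior, namely one with a Lipschitz mean and a Matérn-type kernel of smoothness $\nu<1$. In every state dimension and for any finite action set, almost surely, every compact initial set with a safe neighborhood is certified by all sufficiently precise abstractions. Quantitatively, except with probability $O(\epsilon^c)$, a counterexample in an abstraction of precision $\epsilon$ implies a true counterexample that starts within $\epsilon^{\nu/4}$ of the initial set. In fixed dimension, unbounded safety can therefore be decided with high probability, up to a margin in the initial set, from polynomially many samples. For systems with one action and reach-avoid regions that are open with null boundaries, the volume of the indeterminate states tends to zero almost surely. Smoother kernels, including the squared exponential on its own, are not covered.

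## I. Introduction

Autonomous systems often have to be certified without an accurate model. Skovbekk, Laurenti, Frew, and Lahijanian [1] approach this task by learning the dynamics with GP regression and model checking a finite abstraction. Their procedure divides the initial states into sets $Q^{\rm yes}$, $Q^{\rm no}$, and $Q^{?}$. In their experiments, the indeterminate set $Q^?$ shrinks as data are added and cells are refined. Whether it disappears is left open.

Over an unbounded horizon, this question is not about regression accuracy alone. An abstraction permits a small error at every step, and arbitrarily small errors can accumulate into an escape that the true system never performs. One therefore needs to know how likely such systems are under the prior used for learning.

This article answers the question for rough priors. Its main contribution is an *almost-sure completeness theorem with no robustness, stability, invertibility, or controllability hypothesis*. Under Assumption 1 below, we prove that:

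1. with overwhelming probability, every abstract path can be replaced by a short one with somewhat larger errors (Theorem 1);
2. with high probability, a short abstract counterexample implies an exact one that starts nearby (Theorems 2 and 3);
3. almost surely, refinement certifies exactly the compact subsets of the interior of the safe set, and, for one action and regular reach-avoid regions, $Q^?$ vanishes in volume (Theorem 4).

### A. Related Work

Reachability is undecidable already for planar piecewise-affine maps [2]. Fränzle [3] and Asarin and Bouajjani [4] showed that it becomes decidable when the answer is unchanged by small persistent disturbances. Similar hypotheses underlie complete abstractions [5], converse barrier theorems [6], and recent complexity results [7], [8]. Neumann [9] showed that robust instances are dense among continuous maps. These works do not bound the probability that robustness fails. For stochastic systems, Gracia and Lahijanian [10] showed that interval abstractions need not converge under refinement.

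The closest results come from generic dynamics. Bonatti and Crovisier [11] proved that, for a $C^1$-generic diffeomorphism, points joined by arbitrarily accurate pseudo-orbits have neighborhoods joined by true orbits. Shadowing is also generic among homeomorphisms [12]. These are Baire-category statements. They give no rate, and a residual set can have probability zero. Kloeckner and Mihalache [13] proposed studying the iteration of a Brownian sample path, which is a scalar relative of our setting.

Our proofs borrow several ideas. The selection of first entrances is inspired by the closing lemma [14], and exponential radii come from randomized graph decompositions [15]. Comparing random graphs through hitting probabilities goes back to Kuulasmaa [16]. Proposition 2 is a form of the mean-porosity argument of Koskela and Rohde [17]. Proposition 3 combines classical local-time estimates [18], [19] with an argument of Lasota–Yorke type [20].

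## II. Problem Formulation

Consider the system

$$x(k+1)=f_{a(k)}(x(k)),\qquad x(k)\in\mathbb R^n,\quad a(k)\in A, \tag{1}$$

where $A$ is finite, and let $X$ be a closed cube. The maps $f_a$ are drawn once and then remain fixed.

We use the maximum norm, so the closed balls $B(x,r)$ are cubes. We write $Y^{+r}$ for the closed $r$-neighborhood of $Y$, $|Y|$ for its volume, and $c_V$ for the center of a cube $V$.

### A. Probability Measure

**Assumption 1 (Rough prior).** Each $f_a=\mu_a+W_a$, where $\mu_a$ is deterministic and Lipschitz. The $n|A|$ scalar components of $W$ are independent, centered, stationary, continuous GPs. Their kernel $\kappa$ has a spectral density satisfying

$$c(1+\|\omega\|)^{-n-2\nu}\le\hat\kappa(\omega)\le C(1+\|\omega\|)^{-n-2\nu}$$

for some $\nu\in(0,1)$.

This includes the Matérn kernels with $\nu<1$, with any positive amplitude and length scale, and their sums with squared-exponential kernels.

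Constants $c,C>0$ may change from line to line. They may depend on $X$ and the prior, but not on $\epsilon$ or on the sets $I,U$ below. Proofs take $\epsilon$ sufficiently small. A probability is *negligible* if it is $O(\epsilon^M)$ for every $M$.

### B. Specifications and Abstractions

Let $U\supset\mathbb R^n\setminus X$ be the unsafe set. The *safe set* $S$ consists of the states from which no action sequence leads to $U$. States in $S$ are safe under every strategy, including those driven by noisy measurements.

**Definition 1 (Abstraction).** An abstraction of *precision* $\epsilon$ consists of finitely many closed cells of diameter at most $\epsilon$ whose union is $X$, together with the absorbing cell $\mathbb R^n\setminus X$. The $a$-successors of a cell $q\subset X$ include every cell that meets $f_a(q)$, and include only cells within distance $\epsilon$ of $f_a(q)$.

Any regression $\hat f$ with uniform error at most $\epsilon/2$ gives such an abstraction, by taking the cells within $\epsilon/2$ of $\hat f_a(q)$. This is the region-expansion construction of [1], on the event that the error bound holds.

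An abstraction *certifies* $I\subset X$ if it has no path from a cell meeting $I$ to a cell meeting $\overline U$. Since the cells are closed, certification implies $I\subset\operatorname{int}S$.

We also consider formulas $\neg O\,\mathcal U\,D$. Here $O$ and $D$ are disjoint open sets with boundaries of volume zero, and one of them contains $\mathbb R^n\setminus X$. A cell $q$ belongs to:

- $Q^{\rm yes}$ if every path from $q$ reaches a cell contained in $D$ before any cell meeting $O$;
- $Q^{\rm no}$ if no path from $q$ reaches a cell meeting $D$ without first reaching a cell contained in $O$;
- $Q^?$ otherwise.

### C. Problem Statement

**Problem 1.** Under Assumption 1, determine which initial sets are eventually certified, how much precision is needed, and whether the volume of $Q^?$ tends to zero.

Our approach is to compare trajectories with the following objects.

**Definition 2 (Chain).** An *$\epsilon$-chain* of length $L\ge0$ is a sequence $x_0,\dots,x_L$ such that, for each $k<L$, we have $x_k\in X$ and $\|x_{k+1}-f_{a_k}(x_k)\|\le\epsilon$ for some action $a_k$. We write $\tau_\epsilon(I)$ for the least length of an $\epsilon$-chain from $I$ to $U$, with value $\infty$ if there is none.

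A $0$-chain is a trajectory of (1).

## III. Preliminaries

### A. Gaussian Estimates

We use standard facts on Gaussian measures [21]. The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+n/2}$, with an equivalent norm. Thus, for a fixed $\chi\in C_c^\infty$ and $t\le1$,

$$\|\chi((\cdot-z)/t)\|_{\mathcal H}\le Ct^{-\nu}. \tag{2}$$

For $\|h\|_{\mathcal H}\le1/2$ and any event $\Gamma$, the Cameron–Martin formula gives

$$\mathrm P(f+h\in\Gamma)\le e\,\mathrm P(f\in\Gamma)+\exp\!\big(-1/(8\|h\|_{\mathcal H}^2)\big). \tag{3}$$

For a cube $V$ of side $u\le1$, define

$$\omega_V(g)=u^{-\nu}\sup_{x,y\in V}\|g(x)-g(y)\|.$$

The increments of $W$ have variance at most $C\|x-y\|^{2\nu}$. By the Dudley and Borell inequalities, $\omega_V(f_a)$ has a bounded mean and a uniformly sub-Gaussian tail. A union bound shows that, for fixed $\gamma>0$ and outside a negligible event,

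$$\|f_a(x)-f_a(y)\|\le\epsilon^{-\gamma}r^\nu\quad\text{for all }x,y\in X,\ \|x-y\|\le r,\ r\in[\epsilon,1]. \tag{4}$$

### B. Expansion at Many Scales

Fix an action $a$. For a cube $V$ of side $u$, let

$$\delta_V=u^{-\nu}\sup_{x\in V}\|f_a(x)-f_a(c_V)-u^{\nu-1}(x-c_V)\|.$$

Call $V$ *expanding* if $\delta_V<1/8$. In that case, every continuous $g$ within $u^\nu/8$ of $f_a$ on $V$ satisfies

$$g(V)\supset B(f_a(c_V),u^\nu/4). \tag{5}$$

Indeed, for $y$ in this ball, $x\mapsto x+u^{1-\nu}(y-g(x))$ maps $V$ into itself, and Brouwer's theorem applies.

For an integer $b\ge2$, divide $V$ into $b^n$ equal *children*. Call $V$ *good* if $\omega_V(f_a)\le b$ and some child is expanding.

**Proposition 1.** There are $p_0,u_0>0$ such that the following holds for every $M$ and all sufficiently large $b$. If $V_1$ has side at most $u_0$ and each $V_{j+1}$ is a child of $V_j$, then

$$\mathrm P(\text{fewer than }p_0J\text{ of }V_1,\dots,V_J\text{ are good})\le b^{-MJ}.$$

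### C. Near Misses

A set that is thick at many scales is rarely missed narrowly. Below, $3V$ denotes the concentric dilation of $V$ by three.

**Proposition 2.** Let $G$ be closed, let $N\subset\mathbb R^n\setminus G$ be measurable, and let $\Lambda,J\ge1$. Suppose that each $v\in N$ has radii $r_1,\dots,r_J\le r$, with $r_{j+1}\le r_j/2$, such that $G\cap B(v,\Lambda r_j)$ contains a ball of radius $r_j$. Then every cube $V$ of side at least $2\Lambda r$ satisfies

$$|N\cap V|\le Ce^{-cJ}|G\cap3V|,$$

where $c,C$ depend only on $n$ and $\Lambda$.

### D. Invariant Sets

**Proposition 3.** Suppose $|A|=1$. Almost surely, preimages of null sets under $f|_X$ are null, and every closed $Y\subset X$ with $f(Y)\subset Y$ and $|Y|>0$ has nonempty interior.

The three propositions are proved in the Appendix.

## IV. Abstract Counterexamples

We first shorten a chain and then remove its errors. The order matters, because the failure probability of the second operation grows with the length.

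### A. Shortening Chains

**Theorem 1.** Under Assumption 1, for every $\eta>0$, the following holds outside a negligible event. Whenever there is an $\epsilon$-chain from $x$ to $y$, there is an $\epsilon^{\nu/3}$-chain from $x$ to $y$ of length at most $\epsilon^{-\eta}$.

The image of a cube of side $t$ has size about $t^\nu\gg t$. Each new approach to a target of that size therefore has a chance of covering it entirely, after which a shortest path cannot return there. We show that few approaches precede a covering, and we iterate this over increasing scales.

**Proof.**

*1) Scales.* Fix $k\ge2$ with $n\nu^k\le\eta$. Put $\lambda=\epsilon^{-\gamma}$, with $\gamma>0$ small. Define $t_1,\dots,t_k$ and $s_1,\dots,s_k$ by

$$t_1=\epsilon^{\nu/2},\qquad t_{r+1}=t_r^\nu/\lambda,\qquad \tfrac12t_r\lambda^{-2/\nu}\le s_r\le t_r\lambda^{-2/\nu},$$

with $s_r$ dividing the side of $X$. In this proof, exponents in expressions $\lambda^C$ depend only on $n,\nu,k$. Constant factors are absorbed into powers of $\lambda$.

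Both $t_r$ and $s_r$ equal $\epsilon^{\nu^r/2}$ up to factors $\lambda^{\pm C}$. For small $\gamma$,

$$\lambda^2\epsilon^\nu\le s_1,\quad \lambda^2t_r\le s_{r+1},\quad \lambda s_r^\nu\le t_{r+1},\quad (s_r/\lambda)^\nu/s_{r+1}\to\infty. \tag{6}$$

An *$r$-tile* is a closed cube of the grid of side $s_r$ aligned with $X$. For $x\in X$, let $T_r(x)$ be the lexicographically first $r$-tile in $X$ that contains $x$.

Let $\sigma\ge1$ be a constant. An $r$-tile $T\subset X$ *$\sigma$-covers* an $(r+1)$-tile $T'$ under $a$ if $g(T)\supset T'$ for every continuous $g$ within $\sigma s_{r+1}$ of $f_a$ on $T$.

Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of $f$. Let $\Omega$ be the event that:

- estimate (4) holds;
- $1+E_i\le\lambda$ for all $i\le\epsilon^{-n-1}$;
- for $r<k$, every $r$-tile in $X$ $3\sigma$-covers some $(r+1)$-tile under each action.

The complement of $\Omega$ is negligible. For the last item, apply Proposition 1 with $J=\lfloor\log_b\lambda\rfloor$ and arbitrary $M$. It shows that every $r$-tile in $X$ contains an expanding cube of side at least $s_r/\lambda$. Then use (5) and (6). The deterministic statements below are made on $\Omega$.

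*2) Exploration.* Partition $X$ into closed cubic cells of side between $\epsilon/2$ and $\epsilon$. Fix a starting cell $q_0$ with center $p$.

Processing a cell $q$ creates, for each action $a$, a ball

$$O_i=B\big(f_a(c_q),\,t_1(1+E_i)\big),$$

where $i$ is the running count of balls. Generation 1 processes $q_0$. Each later generation processes, in a fixed order, the unprocessed cells that meet a ball of an earlier generation. There are at most $C\epsilon^{-n}$ balls. Let $R_g$ be the union of the balls of generations at most $g$, and let $G$ be the last nonempty generation.

By (4) and (6), the ball created by $(q,a)$ contains $f_a(q)^{+\epsilon}$. Hence $f_a(R_g\cap X)\subset R_{g+1}$, and every $\epsilon$-chain of positive length from $q_0$ ends in $R_G$. Conversely, tracing balls backward joins any point of $q_0$ to any point of $R_G$ by a $2\lambda t_1$-chain of length at most $G$.

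For small $\gamma$ we have $2\lambda t_1\le\epsilon^{\nu/3}$. By a union bound over $q_0$, it suffices to show that $G\le\epsilon^{-\eta}$ outside a negligible event.

*3) Lookahead sets.* For $i\ge0$, define

$$
\begin{aligned}
F_1(i)&=\{p\}\cup O_1\cup\dots\cup O_i,\\
M_r(i)&=X\cap F_r(i)^{+\sigma t_r},\\
F_{r+1}(i)&=\{p\}\cup\textstyle\bigcup_a f_a(M_r(i)).
\end{aligned}
$$

These sets increase with $i$. We claim that, for $i\ge1$ and $r<k$,

$$M_r(i)\subset X\cap F_{r+1}(i-1)^{+t_{r+1}/4}\subset M_{r+1}(i-1). \tag{7}$$

Each of the first $i$ balls has center $f_a(c_q)$ with $c_q$ within $\epsilon$ of $F_1(i-1)$. That center therefore lies in $F_2(i-1)$. The radius is at most $\lambda t_1$, so (6) gives (7) for $r=1$. If (7) holds for $r$, then $F_{r+1}(i)\subset F_{r+2}(i-1)$, which gives it for $r+1$.

Fix $j<k$ and a $(j+1)$-tile $T^*\subset X$. Let $i_\sigma$ be the first $i$ for which there are $r$-tiles $T_r\subset X$ with

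$$T_1\subset O_i,\qquad T_{j+1}=T^*,\qquad T_r\ \sigma\text{-covering }T_{r+1}\text{ under some action }(r\le j).$$

If there is no such $i$, let $i_\sigma$ be one more than the number of balls.

Let $K_\sigma(i)$ count the distinct tiles $T_j(x)$ for which

$$x\in M_j(i),\qquad \min_a\operatorname{dist}(f_a(x),T^*)\le\sigma t_{j+1}. \tag{8}$$

The number of approaches before covering is $K_\sigma=K_\sigma(i_\sigma-1)$.

**Lemma 1.** There is an exponent $C$ such that $\mathrm P(K_1\ge\lambda^C)$ is negligible, uniformly in $q_0$, $j$, and $T^*$.

*Proof of Lemma 1.* We turn an approach into a covering by a small change of $(f,E)$, and then count in two ways.

**Increments.** Tracing the definitions backward, every $x_j\in M_j(i)\setminus M_j(i-1)$ ends a sequence with

$$x_r\in M_r(i)\setminus M_r(i-1),\quad \operatorname{dist}(x_1,O_i)\le\sigma t_1,\quad \|x_{r+1}-f_{a_r}(x_r)\|\le\sigma t_{r+1}. \tag{9}$$

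For a fixed action word, the possible $x_r$ form a set of diameter at most $\lambda^{d}t_r$, where $d=3/(1-\nu)$. This follows by induction from (4), because $\lambda(\lambda^dt_r)^\nu=\lambda^{d-1}t_{r+1}$. The same bound applies to the sequences from $p$ that generate $M_j(0)$. Hence

$$K_\sigma(0)\le\lambda^{C_1},\qquad K_\sigma(i)-K_\sigma(i-1)\le\lambda^{C_1}.$$

Suppose $m\ge2\lambda^{C_1}$ and $K_\sigma\ge2m$. Then at least $m/(2\lambda^{C_1})$ indices satisfy

$$i<i_\sigma,\qquad m\le K_\sigma(i-1)<K_\sigma(i). \tag{10}$$

**The modification.** Fix an index satisfying (10). Choose a sequence (9) whose endpoint satisfies (8), with minimizing action $a_j$. Put $T_r=T_r(x_r)$ for $r\le j$, and $T_{j+1}=T^*$.

Under $a_r$, the tile $T_r$ $3\sigma$-covers a tile $T_{r+1}-v_r$ for some $v_r\in s_{r+1}\mathbb Z^n$. The set $f_{a_r}(T_r)$ has diameter at most $t_{r+1}$, and $T_{r+1}$ is within $\sigma t_{r+1}$ of $f_{a_r}(x_r)$. Thus $\|v_r\|\le2\sigma t_{r+1}$.

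Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one on $B(0,1/8)$ and is supported in $B(0,1/4)$. Make two changes, and mark the resulting objects by primes:

- add $\sigma+1$ to $E_i$;
- for each $r\le j$, add $v_r\,\chi((\cdot-c_{T_r})/t_r)$ to $f_{a_r}$.

The $r$th bump is supported in $B_r=B(x_r,t_r/2)$. Since $x_r\notin M_r(i-1)$, inclusion (7) gives

$$\operatorname{dist}(B_r,F_r(i-1))>t_r/2,\qquad \operatorname{dist}(B_r,M_l(i))>t_r/4\quad(l<r).$$

In particular, the $B_r$ are pairwise disjoint, and for $r\le j$,

$$
\begin{aligned}
\|f'_a-f_a\|&\le2\sigma t_r\le s_{r+1}&&\text{on }X\cap F_r(i-1),\\
\|f'_a-f_a\|&\le2\sigma t_{r+1}&&\text{on }M_r(i-1).
\end{aligned} \tag{11}
$$

No bump meets $X\cap F_1(i-1)^{+\epsilon}$. Therefore $O_1,\dots,O_{i-1}$ and the center of $O_i$ are unchanged.

We claim that $i'_{3\sigma}=i$. The enlarged ball $O'_i$ contains $T_1$, and $f'_{a_r}=f_{a_r}+v_r$ on $T_r$. So $T_1,\dots,T_{j+1}$ is a $3\sigma$-covering sequence for $f'$, and $i'_{3\sigma}\le i$.

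Suppose that an earlier ball had such a sequence $\tilde T_1,\dots,\tilde T_{j+1}$ for $f'$. Then $\tilde T_1\subset F_1(i-1)$. If $\tilde T_r\subset F_r(i-1)$, the first line of (11) shows that $\tilde T_r$ $\sigma$-covers $\tilde T_{r+1}$ for $f$, and hence $\tilde T_{r+1}\subset F_{r+1}(i-1)$. By induction, the whole sequence is $\sigma$-covering for $f$. This contradicts $i<i_\sigma$ and proves the claim.

The second line of (11) shows inductively that $M_r(i-1)$ is contained in the corresponding set for $f'$ with parameter $3\sigma$. The distance condition in (8) transfers in the same way. Hence

$$K'_{3\sigma}\ge K_\sigma(i-1)\ge m.$$

**Double counting.** A *label* is a tuple $\alpha=(i,(T_r,a_r,v_r)_{r\le j})$, where $i\le\epsilon^{-n-1}$, each $T_r\subset X$ is an $r$-tile, and $v_r\in s_{r+1}\mathbb Z^n$ has norm at most $2\sigma t_{r+1}$. There are polynomially many labels. Each defines a deterministic translation $\Theta_\alpha$ of $(f,E)$ as above.

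Let $\Gamma_\alpha$ be the event that:

- $K_{3\sigma}\ge m$ and $i_{3\sigma}=i$;
- $O_i$ exists and its center is within $2\lambda t_1$ of $T_1$;
- $T_{r+1}$ is within $t_{r+1}$ of $f_{a_r}(c_{T_r})$ for each $r<j$.

An outcome determines $i$ and leaves at most $\lambda^C$ successive choices for the other entries of $\alpha$. Thus

$$\sum_\alpha\mathbf 1_{\Gamma_\alpha}\le\lambda^C\,\mathbf 1\{K_{3\sigma}\ge m\}.$$

The construction shows that each outcome in $\Omega\cap\{K_\sigma\ge2m\}$ lies in $\Theta_\alpha^{-1}\Gamma_\alpha$ for at least $m/(2\lambda^{C_1})$ labels.

By (2), the shift of $f$ has $\mathcal H$-norm at most $C\sigma k/\lambda$. The law of the shifted exponential has density at most $e^{\sigma+1}$ relative to the original law. By (3), $\mathrm P(\Theta_\alpha^{-1}\Gamma_\alpha)$ is at most $e^{\sigma+2}\mathrm P(\Gamma_\alpha)$ plus a negligible term. Summing over $\alpha$ gives

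$$\mathrm P(K_\sigma\ge2m)\le\frac{\lambda^{C_2}}m\,\mathrm P(K_{3\sigma}\ge m)+\text{negligible}, \tag{12}$$

where $C_2\ge C_1$ does not depend on $\sigma$.

For any fixed $J$, apply (12) successively with $\sigma=1,3,\dots,3^{J-1}$. Since $2^J\le\lambda$ for small $\epsilon$,

$$\mathrm P(K_1\ge\lambda^{C_2+2})\le\lambda^{-J}+\text{negligible}.$$

As $J$ is arbitrary, the lemma follows. $\square$

*4) Counting generations.* Take $\sigma=1$. By a union bound, we may assume $K_1\le\lambda^C$ for all $j$ and $T^*$. Tracing backward from a cell of generation $G$ gives points $y_1,\dots,y_{G-1}\in X$ with

$$y_g\in R_g\setminus R_{g-1},\qquad \|y_{g+1}-f_{a_g}(y_g)\|\le2\lambda t_1\le t_2.$$

Let $N_r$ be the number of distinct tiles $T_r(y_g)$.

Fix a 1-tile $T$. Given $f$, the earlier balls, and the event that $O_i$ meets $T$, memorylessness implies that $O_i\supset T$ with probability at least $1/e$. So, outside a negligible event, each 1-tile meets at most $\lambda$ balls up to and including the first that contains it. If $y_g\in T$, then no ball of an earlier generation contains $T$, and some ball of generation $g$ meets $T$. Hence $G-1\le\lambda N_1$.

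Next fix $j<k$ and $T^*$, and consider the indices $g$ with $T_{j+1}(y_{g+1})=T^*$. Let $O_i\ni y_g$ belong to generation $g$. By (7), $y_g\in M_j(i)$. If $i<i_1$, then $T_j(y_g)$ is counted in $K_1$.

Otherwise, ball $i_1$ belongs to a generation $g^*\le g$, and $T^*\subset R_{g^*+j}$. Since $y_{g+1}\notin R_g$, this forces $g^*\le g<g^*+j$. It follows that

$$N_j\le(\lambda^C+k)N_{j+1}+1.$$

Finally, $N_k\le Cs_k^{-n}$. Thus $G\le\lambda^C\epsilon^{-n\nu^k/2}$, which is at most $\epsilon^{-\eta}$ for small $\gamma$. $\blacksquare$

### B. Removing the Errors

**Theorem 2.** Under Assumption 1, there is $\eta_0>0$ such that, for every compact $I$, every closed $U\supset\mathbb R^n\setminus X$, and every $L\le\epsilon^{-\eta_0}$,

$$\mathrm P\big(\tau_\epsilon(I)\le L<\tau_0(I^{+\epsilon})\big)\le C\epsilon^{\eta_0}.$$

The idea is to replace an error after a transition by a much smaller error before it. This fails only when the image of a small cell narrowly misses its target.

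**Proof.** Put $t=\epsilon^{(1+\nu)/(2\nu)}$. We prove that

$$\mathrm P\big(\tau_\epsilon(I)\le L<\tau_t(I^{+t})\big)\le C\epsilon^{\eta_0}. \tag{13}$$

Since $(1+\nu)/(2\nu)>1$, we can iterate (13) with the same $L$. The failure probabilities sum to at most $C\epsilon^{\eta_0}$, and the enlargements of $I$ sum to at most $\epsilon$. Chains of length at most $L$ whose errors tend to zero have a subsequence converging to a trajectory. So (13) implies the theorem.

*1) Independent translations.* Take a grid of side $t$ with an independent uniform offset. Let $w=\epsilon^{2\eta_0}$. The *core* of a grid cube is the concentric cube of side $(1-w)t$. For a given chain of length at most $L$, all points before the last lie in cores except with probability at most $nLw\le n\epsilon^{\eta_0}$. Fix the offset, and keep the cores that meet $X$.

For each core $V$, choose a smooth $\psi_V$ that equals one on $V$, is supported inside its grid cube, and has $l$th derivatives $O((wt)^{-l})$. The supports are disjoint. Interpolation between integer Sobolev norms gives

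$$\Big\|\sum_Vz_V\psi_V\Big\|_{\mathcal H}^2\le Cw^{-n-2\nu}t^{-2\nu}\sum_Vz_V^2.$$

Put $\rho=\epsilon^{(2+\nu)/3}$, so that $\rho/t^\nu=\epsilon^{(1-\nu)/6}$. For small $\eta_0$, the map $z\mapsto\rho\sum z_V\psi_V$ is a contraction from $\ell^2$ to $\mathcal H$. Its adjoint is also a contraction, so $\kappa-\rho^2\sum_V\psi_V\otimes\psi_V$ is a positive semidefinite kernel. We may therefore realize

$$f_a=g_a+\sum_V\xi_{V,a}\psi_V,$$

where the $\xi_{V,a}\sim\mathcal N(0,\rho^2\mathrm{Id})$ are independent of each other and of $g$. On $V$ we have $f_a=g_a+\xi_{V,a}$.

*2) Near misses.* Subdivide each core repeatedly into children. Consider the levels whose side $u$ satisfies $\epsilon\le u^\nu\le\epsilon^{(3+\nu)/4}$. Their number $J$ satisfies $b^{J+1}\ge\epsilon^{-(1-\nu)/(4\nu)}$, and there are at most $C\epsilon^{-n/\nu}$ nested sequences through them.

Apply Proposition 1 with $M=4(n+1)/(1-\nu)$ and $b^\nu\ge2$. Except with probability $C\epsilon$, every sequence contains at least $c\log(1/\epsilon)$ good cubes for each action. Goodness is unaffected by adding a constant, so this event depends only on $g$. Fix $g$ in this event.

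Fix $(V,a)$ and a nonempty closed set $Z$, and put $G=Z-g_a(V)$. Suppose $0<\operatorname{dist}(v,G)\le\epsilon$. Then $v$ is within $\epsilon$ of $z-g_a(x)$ for some $z\in Z$ and $x\in V$. By (5), each good cube of side $u$ containing $x$ supplies a ball of radius $(u/b)^\nu/4$ inside $G\cap B(v,(b+1)u^\nu)$.

Proposition 2 therefore applies to cubes of side $\rho/\log(1/\epsilon)$. If such a cube meets $B(0,\rho\log(1/\epsilon))$, the density of $\xi=\xi_{V,a}$ varies by a bounded factor on its triple. Summing over a grid of these cubes gives

$$\mathrm P\big(0<\operatorname{dist}(\xi,G)\le\epsilon\big)\le C\epsilon^{c_1}\,\mathrm P(\xi\in G)+\text{negligible}. \tag{14}$$

The bound is uniform in $Z$, and $c_1>0$ does not depend on $\eta_0$.

*3) Interpolation.* Independently declare each pair $e=(V,a)$ *loose* with probability $\pi$, and *tight* otherwise. A loose pair *reaches* a closed set $Y$ if $\operatorname{dist}(f_a(V),Y)\le\epsilon$. A tight pair reaches $Y$ if $f_a(V)$ meets $Y$.

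A *witness* is a nonempty sequence of at most $L$ pairs in which the first core meets $I$, each pair reaches the next core, and the last pair reaches $U$. Repeated pairs can be removed by erasing loops. Let $\theta(\pi)$ be the probability, given $g$, that a witness exists. By Russo's formula [22],

$$\theta'(\pi)=\sum_e\mathrm P(\text{a witness exists with }e\text{ loose but not with }e\text{ tight}).$$

Condition on the translations and types of all pairs other than $e$. If some witness avoids $e$, the contribution is zero. Otherwise, a witness exists exactly when $e$ reaches a closed set $Z$ determined by the conditioning. This set is the union of those cores, and possibly $U$, that would complete a witness using $e$ once. We may assume it is nonempty.

With $G=Z-g_a(V)$, the conditional contribution is the left side of (14). If $\xi_e\in G$, then $e$ is *essential*: a witness exists and every witness uses $e$. At most $L$ pairs are essential in any outcome. Consequently,

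$$\theta'(\pi)\le CL\epsilon^{c_1}+\text{negligible}.$$

Take $\eta_0\le\min(c_1/2,1)$ and integrate over $\pi$. Except with probability $C\epsilon^{\eta_0}$, an all-loose witness implies an all-tight one.

If $\tau_\epsilon(I)=0$, there is nothing to prove. Otherwise, an $\epsilon$-chain from $I$ to $U$ of length at most $L$ through cores gives an all-loose witness. An all-tight witness gives a $t$-chain from $I^{+t}$ to $U$, stopped at its first exit from $X$ if necessary. This proves (13). $\blacksquare$

## V. Verification

### A. Spurious Counterexamples Are Rare

**Theorem 3.** Under Assumption 1, there is $c>0$, and for each $\eta>0$ there is $C$, such that the following holds for every $I\subset X$, $U\supset\mathbb R^n\setminus X$, and $\epsilon\in(0,1)$. Outside an event of probability at most $C\epsilon^c$, at least one of these statements is true:

1. every abstraction of precision $\epsilon$ certifies $I$;
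2. system (1) has a trajectory from $I^{+\epsilon^{\nu/4}}$ to $U$ of length at most $\epsilon^{-\eta}$.

**Proof.** Let $X'=X^{+1}$. Let $U'\subset U$ be the union of $\overline{\mathbb R^n\setminus X'}$ and a finite $\epsilon$-net of $U\cap X'$. Then $U'$ is closed and $\overline U\subset U'^{+\epsilon}$.

Suppose an abstraction does not certify $I$. In each nonfinal cell of an offending path, choose a point whose image is within $\epsilon$ of the next cell. This gives a $2\epsilon$-chain from $I^{+\epsilon}$ to $\overline U$. Moving its last point gives a $3\epsilon$-chain from $I^{+2\epsilon}$ to $U'$.

Work in $X'$, and put $\epsilon_0=(3\epsilon)^{\nu/3}$. Apply Theorem 1 with exponent $\min(\eta,\eta_0\nu/3)$. It gives an $\epsilon_0$-chain with the same endpoints and length at most $\min(\epsilon^{-\eta},\epsilon_0^{-\eta_0})$.

Except with probability $C\epsilon_0^{\eta_0}$, Theorem 2 then gives a trajectory from $I^{+(2\epsilon+\epsilon_0)}$ to $U'$ with the same length bound. For small $\epsilon$, we have $2\epsilon+\epsilon_0\le\epsilon^{\nu/4}$. $\blacksquare$

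### B. Completeness

**Theorem 4.** Let Assumption 1 hold.

(a) Fix $U\supset\mathbb R^n\setminus X$. Almost surely, a compact set $I\subset X$ is certified by all sufficiently precise abstractions if and only if $I\subset\operatorname{int}S$.

(b) Suppose $|A|=1$, and fix a formula $\neg O\,\mathcal U\,D$ as in Section II-B. Almost surely, the volume of the union of the cells in $Q^?$ tends to zero along every sequence of abstractions whose precision tends to zero.

**Proof.** (a) Necessity was noted in Section II-B. For sufficiency, apply Theorem 3 to every rational closed cube in $X$, with $\epsilon=2^{-l}$. By Borel–Cantelli, its conclusion almost surely holds for each cube and all large $l$.

If the cube lies in $\operatorname{int}S$, the second alternative is impossible for large $l$, so the cube is certified. Every compact subset of $\operatorname{int}S$ is covered by finitely many such cubes.

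(b) Let $U=O\cup D$. This set is open, so $S$ is closed, and $f(S)\subset S$. We first show that $|\partial S|=0$.

Let $Y$ be the set of points whose entire trajectory lies in $\partial S$. It is closed and forward invariant, and it has empty interior. Proposition 3 gives $|Y|=0$.

If $x\in\partial S\setminus\partial U$, then $f(x)\in\partial S$, since otherwise continuity would put $x$ in $\operatorname{int}S$. Thus every point of $\partial S\setminus Y$ eventually lands in the null set $\partial U$. By Proposition 3, these points also form a null set.

Almost every $x\in X$ is therefore of one of two types. Either $x\in\operatorname{int}S$, or its trajectory enters $U$ after finitely many steps outside $\overline U$.

In the first case, part (a) eventually places every cell containing $x$ in $Q^{\rm no}$. In the second case, continuity makes all abstract paths from those cells follow this finite trajectory arbitrarily closely. The cells eventually lie in $Q^{\rm yes}$ or $Q^{\rm no}$, according to whether the trajectory enters $D$ or $O$. Dominated convergence completes the proof. $\blacksquare$

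**Remark 1.** A posterior obtained from finitely many observations with nondegenerate Gaussian noise is absolutely continuous with respect to the prior. Theorem 4 therefore also holds under every such posterior.

### C. End-to-End Algorithm

As in the dataset of [1], suppose that we observe $f_a(x)$ at known inputs, with independent centered sub-Gaussian noise. Suppose also that we may choose the inputs, and that $I$ and $U\cap X$ are fixed finite unions of boxes.

**Algorithm 1.**

1. Partition $X$ into cubes of side between $\epsilon^{2/\nu}/2$ and $\epsilon^{2/\nu}$.
2. For each cell and action, average $\lceil\epsilon^{-3}\rceil$ observations at the cell center.
3. Take as successors all cells within $\epsilon/2$ of this average.
4. Search the graph. Return *safe* if it certifies $I$, and *unsafe* otherwise.

**Corollary 1.** Fix $X$, a prior satisfying Assumption 1, and the noise parameter. There is $C$ such that, for all $r,\delta\in(0,1/2)$, Algorithm 1 with a suitable $\epsilon$ uses $O((r\delta)^{-C})$ observations and arithmetic operations. With probability at least $1-\delta$ over the system and the data, it returns *safe* only if $I\subset S$, and *unsafe* only if $I^{+r}\not\subset S$.

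**Proof.** By (4) at scale $\epsilon^{2/\nu}$, each $f_a$ oscillates by at most $\epsilon/4$ on every cell, outside a negligible event. The sub-Gaussian tail bound gives the same accuracy for all averages. The graph then has precision $\epsilon$. Apply Theorem 3 with $\epsilon$ a sufficiently large fixed power of $r\delta$. $\blacksquare$

## VI. Case Studies

Two analytical examples show the scope of the results.

### A. A Safe System That Is Never Certified

Let $f(x)=x$ on $X=[0,1]$, with $U=\mathbb R\setminus X$. Every state is safe. However, every abstraction has a path through neighboring cells to the boundary, so no nonempty set is certified. Theorem 4(a) thus fails for individual systems, even linear ones.

### B. A Small Rough Component

Let $\mu$ be any Lipschitz nominal model, including the identity. Add $\varsigma^2e^{-\|x-x'\|_2}$ to the squared-exponential kernel used in [1]. For every $\varsigma>0$, Assumption 1 holds with $\nu=1/2$. An arbitrarily small rough component in the unmodelled dynamics therefore gives completeness with probability one. The constants in Theorem 3 depend on $\varsigma$.

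## VII. Conclusion

For GP dynamics of smoothness $\nu<1$, having a safe neighborhood almost surely suffices for a finite certificate. The required precision is polynomial in the margin and the failure probability. For a single action, refinement also decides almost every initial state of the reach-avoid problems in Section II-B.

The exponents obtained here depend on the dimension and the prior, and are not optimized. Theorem 4(b) gives no rate. Controller synthesis, nested temporal formulas, and kernels with $\nu\ge1$ are not treated. The last case would need a different argument, since Theorems 1 and 2 both use $t^\nu\gg t$.

## Appendix

### Proof of Proposition 1

*One cube.* For $V$ of side $u$, consider the field

$$z\mapsto u^{-\nu}\big(W_a(c_V+uz)-W_a(c_V)\big),\qquad \|z\|\le1/2.$$

Since $\hat\kappa(\omega)\le C\|\omega\|^{-n-2\nu}$, its covariance is dominated, as a quadratic form, by that of a fixed multiple of a fractional Brownian field. By Anderson's inequality, its supremum norm is at most $1/32$ with probability bounded below uniformly in $V$.

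By (2), the map $z\mapsto z$ is the rescaling of some $h$ with $\|h\|_{\mathcal H}\le C$. Translating a symmetric event by $h$ retains at least a fraction $e^{-\|h\|_{\mathcal H}^2/2}$ of its probability. The mean contributes at most $Cu^{1-\nu}\le1/32$ for $u\le u_0$. Hence $\mathrm P(\delta_V\le1/16)\ge p$ for some $p>0$, and

$$\mathbb E\min(1,8\delta_V)\le1-p/2.$$

*A Sobolev estimate.* Fix $q\ge2$ with $n/q<1-\nu$. Let $\mathcal D_j$ be grids with sides $u_j=u_1b^{1-j}\le1$. We claim that

$$\sum_j\Big(\sum_{V\in\mathcal D_j}\omega_V(h)^q\Big)^{2/q}\le C\|h\|_{\mathcal H}^2, \tag{15}$$

with $C$ independent of $b$.

Take a Littlewood–Paley decomposition $h=\sum_{i\ge0}h_i$, and put $\alpha_i=2^{i(\nu+n/2)}\|h_i\|_2$. Then $\sum\alpha_i^2\le C\|h\|_{\mathcal H}^2$. Bernstein's inequalities give

$$\|h_i\|_q+2^{-i}\|\nabla h_i\|_q\le C2^{-i(\nu+n/q)}\alpha_i.$$

If $2^iu_j\le1$, apply Morrey's inequality on each $V$. Otherwise, bound the supremum of $h_i$ on $V$ by the Sobolev inequality on subcubes of side comparable to $2^{-i}$. Together these give

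$$\Big(\sum_{V\in\mathcal D_j}\omega_V(h_i)^q\Big)^{1/q}\le C\min\{(2^iu_j)^{1-\nu-n/q},(2^iu_j)^{-\nu}\}\,\alpha_i.$$

The coefficients have bounded sums over $i$ and over $j$. Schur's test proves (15).

*Concentration.* The number of cubes $V_j$ that are not good is at most

$$\Psi=\sum_{j=1}^J\Big(\frac{\omega_{V_j}(f_a)}b+b^{-n}\sum_{V\text{ child of }V_j}\min(1,8\delta_V)\Big).$$

For large $b$, we have $\mathbb E\Psi\le(1-p/3)J$. By Hölder's inequality, Cauchy–Schwarz, and (15), adding $h$ to $f_a$ changes $\Psi$ by at most $Cb^{-n/q}\sqrt J\,\|h\|_{\mathcal H}$. Gaussian concentration gives

$$\mathrm P\big(\Psi\ge(1-p/6)J\big)\le\exp(-cb^{2n/q}J).$$

This is at most $b^{-MJ}$ for large $b$. Take $p_0=p/6$. $\square$

### Proof of Proposition 2

We may assume $N\cap V\ne\emptyset$. Consider the maximal dyadic cubes $P$ with $3P\subset G$, and keep those contained in $3V$. Their interiors are disjoint. Put $\Phi=\sum_P\mathbf 1_{10\Lambda P}$.

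Fix $v\in N\cap V$ and one of its radii $r_j$. The center of the corresponding ball lies in a dyadic cube of side greater than $r_j/4$ whose triple is in $G$. Let $P$ be its maximal ancestor with this property. Since $v\notin3P$,

$$r_j/4<\operatorname{side}(P)\le\operatorname{dist}(v,P)\le\Lambda r_j.$$

Thus $P\subset3V$ and $v\in10\Lambda P$. Each $P$ arises from boundedly many $j$, so $\Phi(v)\ge cJ$.

Let $\mathcal M$ be the uncentered maximal operator. For $p\ge2$, with conjugate exponent $p'$, and for $g\ge0$,

$$\int\Phi g\le(10\Lambda)^n\sum_P\int_P\mathcal Mg\le Cp\,\|g\|_{p'}\,|G\cap3V|^{1/p}.$$

Duality and Markov's inequality give $|N\cap V|\le(Cp/J)^p|G\cap3V|$. Choose $p=\max\{2,J/(eC)\}$. $\square$

### Proof of Proposition 3

*Occupation densities.* Rescale so that $X$ has side one, and let $V\subset X$ be a dyadic cube of side $r$. For distinct $x_1,\dots,x_p\in V$, put

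$$d_i=\min_{j\ne i}\|x_i-x_j\|,\qquad e_i=\min_{j<i}\|x_i-x_j\|,\qquad e_1=1.$$

Let $\Sigma=(\kappa(x_i,x_j))$. If $h\in\mathcal H$ equals one at $x_i$ and vanishes at a set of other points, then the conditional variance at $x_i$ given those points is at least $\|h\|_{\mathcal H}^{-2}$. By (2),

$$(\Sigma^{-1})_{ii}\le Cd_i^{-2\nu},\qquad \det\Sigma\ge c^p\prod_ie_i^{2\nu}.$$

The case $p=2$ shows that the image under $f$ of Lebesgue measure on $V$ has a square-integrable Fourier transform. It therefore has a density $\ell_V$, which proves the assertion about null sets.

For even $p$ and $0<\beta<1$, Fourier inversion as in [19] gives

$$
\begin{aligned}
\mathbb E|\ell_V(y)-\ell_V(y')|^p
&\le C_p\|y-y'\|^{p\beta}\int_{V^p}(\det\Sigma)^{-n/2}\prod_i(\Sigma^{-1})_{ii}^{\beta/2}\,dx\\
&\le C_p\|y-y'\|^{p\beta}\int_{V^p}\prod_ie_i^{-n\nu}d_i^{-\nu\beta}\,dx.
\end{aligned}
$$

The mean of $f$ contributes only a factor of modulus one to the Fourier integrand.

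Choose conjugate exponents $q,q'$ with $q\nu<1$, and then choose $\beta$ with $2q'\nu\beta<n$. The function $\prod e_i^{-qn\nu}$ is integrable, as one sees by integrating $x_p,x_{p-1},\dots$ in turn. So is $\prod d_i^{-q'\nu\beta}$, because the nearest-neighbor graph is almost everywhere a forest with each edge used at most twice. Hölder's inequality and scaling bound the last integral by $C_pr^{p(n-n\nu-\nu\beta)}$.

Since $p$ is arbitrary, Kolmogorov's criterion and Borel–Cantelli give the following almost surely, for every small $\gamma>0$ and all dyadic $V$:

$$|\ell_V(y)-\ell_V(y')|\le Cr^{n-n\nu-\nu\beta-\gamma}\|y-y'\|^{\beta-\gamma},\qquad \operatorname{diam}f(V)\le Cr^{\nu-\gamma}. \tag{16}$$

From here on, constants may depend on $f$. Because $\ell_V$ vanishes outside $f(V)$, we also have

$$\|\ell_V\|_\infty\le Cr^{n-n\nu-O(\gamma)}. \tag{17}$$

*A regular density on $Y$.* Let $\mathcal P\varphi$ be the density, restricted to $X$, of the image of $\varphi\,dx$ under $f$. This defines a positive contraction on $L^1(X)$. It maps dyadic step functions to continuous functions and is bounded on $L^\infty$. It therefore also preserves continuity.

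Let $\Delta_r(\varphi)$ be the $L^1$ distance from $\varphi$ to the step functions on the dyadic grid of side $r$. By (16), there is $\zeta>0$ with $\Delta_{2r}(\mathcal P\mathbf 1_V)\le Cr^\zeta|V|$. Applying this to a best approximation of $\varphi$ gives

$$\Delta_{2r}(\mathcal P\varphi)\le\Delta_r(\varphi)+Cr^\zeta\|\varphi\|_1.$$

By iteration,

$$\Delta_r(\mathcal P^l\mathbf 1_Y)\le\Delta_{2^{-l}r}(\mathbf 1_Y)+Cr^\zeta.$$

The first term tends to zero as $l\to\infty$. Hence $(\mathcal P^l\mathbf 1_Y)$ is precompact in $L^1$, and any limit point $\varphi$ satisfies $\Delta_r(\varphi)\le Cr^\zeta$. Since $f(Y)\subset Y$, this limit is nonnegative, vanishes off $Y$, and has integral $|Y|$.

*A continuous density on $Y$.* Write $\varphi=\sum_r\varphi_r$ over dyadic scales, where $\varphi_r$ is a step function at scale $r$ and $\|\varphi_r\|_1\le Cr^\zeta$.

By (16) and (17), $\mathcal P$ sends the indicator of a ball of radius $r$ to a function that is bounded by $Cr^{n-n\nu-O(\gamma)}$ and supported in a ball of radius $Cr^{\nu-\gamma}$. Iterating $k$ times gives

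$$\|\mathcal P^k\mathbf 1_V\|_\infty\le Cr^{n-n\nu^k-O_k(\gamma)}.$$

Choose $k$ large and then $\gamma$ small, so that this is at most $Cr^{n-\zeta/2}$. Then $\|\mathcal P^k\varphi_r\|_\infty\le Cr^{\zeta/2}$, and $\mathcal P^k\varphi$ is a uniformly convergent sum of continuous functions.

This continuous function has integral $|Y|>0$ and vanishes outside the closed set $Y$. Hence $Y$ contains a nonempty open set. $\square$
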